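# Sharp Lag Thresholds for the Joint Normality of Polyspectral Means of Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, McElroy and Lahiri showed that a fixed number of polyspectral mean estimators are jointly asymptotically normal, and based a test of linearity on the bispectral means with lags up to a fixed $M$. We determine how fast $M$ can grow with the sample size $T$. We work under the null hypothesis of that test, a linear process with a known, invertible, short-memory filter. The innovations are assumed to have all moments and a density component bounded below on some interval. The bispectral means of the test are then asymptotically normal in total variation if and only if $M=o(T^{2/5})$ when the innovations have zero third moment, and if and only if $M=o(T^{1/3})$ otherwise. In the first case the distance from normality is $\operatorname{erf}\big(\sqrt{13/120}\,M^{5/2}/T\big)+o(1)$, and a similar formula holds in the second. For the corresponding means of order $k$ with distinct lags, the critical exponent is $2/(3k+1)$, $2/(3k)$ or $2/(2k+1)$, according to the parity of $k$ and the skewness.

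*Keywords:* Autocumulant; Bispectrum; High-dimensional central limit theorem; Linearity testing; Total variation.

## 1. Introduction

The spectral density describes only the second order structure of a stationary time series. Departures from Gaussianity and linearity have to be sought in the polyspectra (Brillinger and Rosenblatt, 1967; Brillinger, 2001). In practice a polyspectrum is summarized by a list of weighted averages, and inference treats the list as a Gaussian vector. This paper asks how long the list can be.

Let $\{X_t\}$ be stationary with mean zero, and suppose that $\gamma(h)=\operatorname{Cum}(X_t,X_{t+h_1},\dots,X_{t+h_k})$ is absolutely summable over $h\in\mathbb Z^k$. With $\iota=\sqrt{-1}$, the polyspectrum of order $k$ and the polyspectral mean with weight $g$ are
$$
f_k(\lambda)=\sum_{h}\gamma(h)e^{-\iota h'\lambda},\qquad M_g(f_k)=\int_{[-\pi,\pi]^k}f_k(\lambda)g(\lambda)\,d\lambda .
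$$
Dahlhaus (1985) studied the periodogram estimator of $M_g(f_1)$. Ghosh, McElroy and Lahiri (2024), henceforth GML, obtained joint asymptotic normality for every $k$ and any fixed number of weights. They used it to test whether $\{X_t\}$ is linear with a given filter, through bispectral means indexed by pairs of lags between $0$ and $M$.

Their theory keeps $M$ fixed, but $M$ must grow if the test is to examine the whole bispectrum. The number of means then quickly becomes large. For example, the power study of GML takes $M=10$ and $T=100$, which gives 65 distinct means from 100 observations.

Earlier work with a growing number of lags mostly concerns autocovariances; see Keenan (1997) and Xiao and Wu (2014). The results closest to ours concern sums of independent rank-one matrices and tensors. Bubeck et al. (2016) and Jiang and Li (2015) found when a Wishart matrix becomes Gaussian in total variation. Rácz and Richey (2019) found an error function profile at the transition, and Bubeck and Ganguly (2018) treated log-concave entries up to logarithmic factors.

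For tensors, sufficient conditions are due to Nourdin and Zheng (2018) and Mikulincer (2020), and thresholds for polynomial tests in a related model to Kunisky, Moore and Wein (2024). De and Kunisky (2026) proved the sharp total variation threshold for Gaussian entries. For non-Gaussian entries they give polynomial tests, with the same division into three cases that appears below, and leave total variation convergence as an expected extension for certain smooth laws.

Our first contribution is the sharp threshold, and the limiting distance from normality, for polyspectral means of any fixed order of a linear process. The innovations need not be Gaussian or log-concave, and may have atoms. We require finite moments and a density component on one interval. The summands of a polyspectral mean overlap, and cutting the sample into independent blocks is of little help. For the bispectrum at $M=T^{2/5}$ there would be about $T^{3/5}$ blocks, in a dimension of order $T^{4/5}$.

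Our second contribution is the evaluation of the constants for the linearity test. Every test based on its bispectral means can be calibrated by the Gaussian limit when $M=o(T^{2/5})$, or $M=o(T^{1/3})$ for skewed innovations. Neither range can be enlarged.

Section 2 gives the setting and some examples. Section 3 states the results for a general order, and Section 4 treats the linearity test. All proofs are in Section 5.

## 2. Background and examples

Fix $k\ge1$, put $n=k+1$, and let $d(\lambda)=\sum_{t=1}^TX_te^{-\iota\lambda t}$. Frequencies are taken modulo $2\pi$. Let $\Lambda$ be the set of $n$-tuples of Fourier frequencies $2\pi j/T$ that sum to zero, so that $|\Lambda|=T^{n-1}$. Set $\Phi(\lambda)=1$ if no nonempty proper subset of the coordinates of $\lambda$ sums to zero, and $\Phi(\lambda)=0$ otherwise. The estimator of GML is
$$
\widehat{M_g(f_k)}=(2\pi)^kT^{-n}\sum_{\lambda\in\Lambda}g(\lambda_1,\dots,\lambda_k)\,\Phi(\lambda)\,d(\lambda_1)\cdots d(\lambda_n).\tag{2.1}
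$$

**Assumption 1.** $X_t=\sum_{j\in\mathbb Z}\psi_j\epsilon_{t-j}$, where $\sum_j|j\psi_j|<\infty$ and $\psi(z)=\sum_j\psi_jz^j$ has no zero on $|z|=1$. The $\epsilon_t$ are i.i.d. with mean 0, variance 1 and finite moments $\mu_j=E\epsilon_0^j$ of all orders. Their law is not concentrated on two points.

**Assumption 2.** The law of $\epsilon_0$ dominates a positive multiple of Lebesgue measure on some interval.

With $\lambda_n=-(\lambda_1+\dots+\lambda_k)$, we use the weights
$$
g_h(\lambda_1,\dots,\lambda_k)=\frac{e^{\iota(h_1\lambda_1+\dots+h_k\lambda_k)}}{(2\pi)^k\prod_{j=1}^n\psi(e^{-\iota\lambda_j})}.
$$
Under Assumption 1, $f_k$ is a constant multiple of the denominator, so $M_{g_h}(f_k)=0$ for $h\ne0$. The object of study is
$$
S=\Big(\sqrt T\,\widehat{M_{g_h}(f_k)}\Big)_{h\in\mathcal H}\in\mathbb R^D,\qquad D=|\mathcal H|\asymp M^k .
$$
Here $M\ge k$, and $\mathcal H$ is either
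$$
\mathcal H_M=\{0<h_1<\dots<h_k\le M\}
$$
or, when $k=2$,
$$
\mathcal H_M^*=\{0\le h_1\le h_2\le M\}\setminus\{(0,0)\}.
$$
The second set lists the distinct means in the linearity test. The results of Section 3 apply to both sets.

**Example 1.** The normal, centered exponential and centered chi-square innovations in the simulations of GML satisfy both assumptions after scaling. Assumption 2 cannot simply be dropped. With discrete innovations and a finite filter, $S$ is discrete and has total variation distance 1 from every nondegenerate normal law.

**Example 2.** The biperiodogram $\hat f_2(\lambda_1,\lambda_2)=T^{-1}d(\lambda_1)d(\lambda_2)d(-\lambda_1-\lambda_2)$ of any real sample satisfies
$$
\hat f_2(\lambda_1,\lambda_2)\,\hat f_2(\lambda_1+\lambda_2,\lambda_3)\,\overline{\hat f_2(\lambda_2,\lambda_3)\,\hat f_2(\lambda_1,\lambda_2+\lambda_3)}\ \ge 0,
$$
because each transform in the product is accompanied by its conjugate. Thus its ordinates are tied together in groups of four, even for Gaussian white noise.

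**Example 3.** Groups of four also appear in the time domain. Consider the triples of time points
$$
\{a,a',x\},\quad\{a,a',y\},\quad\{b,b',x\},\quad\{b,b',y\}.\tag{2.2}
$$
The product of the four associated monomials in the innovations is a square. This gives the four corresponding coordinates of $S$ a joint cumulant of order $1/T$. There are of order $M^5$ such systems up to translation, so their squared cumulants add up to order $M^5/T^2$. This is the origin of the exponent $2/5$.

## 3. Asymptotic results for polyspectral means

### 3.1. Asymptotic mean, variance and cumulants

We first approximate $S$ by a sum over time. Reduce time indices modulo $T$ to $\{1,\dots,T\}$. For distinct positive lags let $Y_{h,t}=\epsilon_t\epsilon_{t+h_1}\cdots\epsilon_{t+h_k}$. For the remaining lags in $\mathcal H_M^*$ let
$$
Y_{(0,j),t}=(\epsilon_t^2-1)\epsilon_{t+j},\qquad Y_{(j,j),t}=\epsilon_t(\epsilon_{t+j}^2-1).
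$$
Put $F_h=T^{-1/2}\sum_{t=1}^TY_{h,t}$. Let $V$ be the identity matrix, except that for $\mathcal H_M^*$ each pair $(0,j),(j,j)$ carries the block
$$
V_2=\begin{pmatrix}\mu_4-1&\mu_3^2\\ \mu_3^2&\mu_4-1\end{pmatrix}.
$$
This block is positive definite by the Cauchy–Schwarz inequality, since $\epsilon_0$ is not two-valued.

**Proposition 1.** *Under Assumption 1, if $2M<T$, then $EF=0$, $\operatorname{Cov}(F)=V$, and $E(S_h-F_h)^2\le C/T$ for every $h\in\mathcal H$. The constant $C$ does not depend on $h$, $M$ or $T$.*

In particular, $V$ is the limiting covariance of $S$ for fixed $M$. Define $r$, $\nu$ and $\beta=(r-2)/\nu$ as follows.

| Case | $r$ | $\nu$ | $\beta$ |
|---|---|---|---|
| $k$ odd | 3 | $(3k+1)/2$ | $2/(3k+1)$ |
| $k$ even, $\mu_3\ne0$ | 3 | $3k/2$ | $2/(3k)$ |
| $k$ even, $\mu_3=0$ | 4 | $2k+1$ | $2/(2k+1)$ |

Let $\eta=M^k/T$. In every case $k\beta<1$, so $\eta$ decays like a power of $T$ when $M=O(T^\beta)$. Let $\kappa_j\in(\mathbb R^D)^{\otimes j}$ be the tensor of joint cumulants of order $j$ of $V^{-1/2}F$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

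**Proposition 2.** *Suppose that Assumption 1 holds and $M\le LT^\beta$ for a fixed $L$. Then, as $T\to\infty$:*

*(a) $|\kappa_r|^2/r!=T^{2-r}\{cM^\nu+O(M^{\nu-1})\}$, where $c>0$ depends only on $k$, $\mu_3$, $\mu_4$ and the choice between $\mathcal H_M$ and $\mathcal H_M^*$.*

*(b) $|\kappa_j|^2=O(\eta)$ for each fixed $j\ge3$ other than $r$.*

*(c) For $1\le i<r$, the operator norm of $\kappa_r$, viewed as a $D^i\times D^{r-i}$ matrix, tends to zero.*

### 3.2. Asymptotic normality

Let $d_{TV}$ denote total variation distance, with values in $[0,1]$, and let $\operatorname{erf}(x)=2\pi^{-1/2}\int_0^xe^{-u^2}du$. With $c$ from Proposition 2, put
$$
s_T^2=c\,M^\nu/T^{r-2}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every sequence $M=M_T\ge k$,*
$$
d_{TV}\big(S,\mathcal N(0,V)\big)=\operatorname{erf}\big(s_T/\sqrt8\big)+o(1).\tag{3.1}
$$
*Hence the distance tends to 0 if and only if $M=o(T^\beta)$, and to 1 if and only if $M/T^\beta\to\infty$. Moreover, for a constant $C$ not depending on $M$ or $T$,*
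$$
d_{TV}\big(S,\mathcal N(0,V)\big)\le C\big(s_T+\sqrt\eta\big).\tag{3.2}
$$

For even $k$ and $\mu_3=0$, the theorem allows $o(T^{2k/(2k+1)})$ means, which is close to the sample size when $k$ is large. The next result shows that the threshold is unchanged by added noise of any fixed size. It does not need Assumption 2.

**Corollary 1.** *Suppose that Assumption 1 holds. Fix $\sigma>0$, and let $Z_V\sim\mathcal N(0,V)$ be independent of the data. For every sequence $M=M_T\ge k$,*
$$
d_{TV}\big(S+\sigma Z_V,\ \mathcal N(0,(1+\sigma^2)V)\big)=\operatorname{erf}\big((1+\sigma^2)^{-r/2}s_T/\sqrt8\big)+o(1).
$$

The proof of Theorem 1 first treats a noisy version of $F$ by a cumulant expansion of Stein's identity. Such expansions go back to Barbour (1986); see Mansanarez, Poly and Swan (2025) for a univariate version on Wiener chaos.

The noise is then removed by integrating by parts in the density component of the innovations, a device used by Bally and Caramellino (2019). Here the integration by parts must have constants free of $D$. We achieve this by showing that a Gram matrix of derivatives concentrates in operator norm, and replacing its inverse by a polynomial.

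## 4. Testing the linear process hypothesis with many lags

Let $k=2$ and $\mathcal H=\mathcal H_M^*$. The null hypothesis of GML is that $\{X_t\}$ is linear with the given filter $\psi$. Their statistic $\mathcal T_{BLT}$ is the sum of $S_h^2/V_{hh}$ over all nonzero $h\in\{0,\dots,M\}^2$. Exchanging $h_1$ and $h_2$ leaves (2.1) unchanged, so $\mathcal T_{BLT}$ is a function of $S$. Its weighted chi-square critical values come from replacing $S$ by a $\mathcal N(0,V)$ vector.

**Theorem 2.** *Let $k=2$ and $\mathcal H=\mathcal H_M^*$, and suppose that Assumptions 1 and 2 hold. Then (3.1) holds with*
$$
s_T^2=\begin{cases}\dfrac{13}{15}\,\dfrac{M^5}{T^2},&\mu_3=0\quad(\beta=2/5),\\[3mm] \mu_3^2\Big(\dfrac23+\dfrac{2}{\mu_4+\mu_3^2-1}\Big)\dfrac{M^3}{T},&\mu_3\ne0\quad(\beta=1/3).\end{cases}
$$
*If $M=o(T^\beta)$, the null probability of every rejection region for $S$ differs from its $\mathcal N(0,V)$ probability by $o(1)$, uniformly over regions. In particular, the test based on $\mathcal T_{BLT}$ has asymptotically its nominal level. If $M/T^\beta\to\infty$, there are regions whose $\mathcal N(0,V)$ probability tends to 0 and whose null probability tends to 1.*

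For centered exponential innovations, $s_T^2=10M^3/(3T)$. For Gaussian innovations with $M=10$ and $T=100$, the leading term of (3.1) is about $0.86$. This is the value of an asymptotic formula, not a finite-sample bound.

The threshold concerns the whole vector $S$. A particular function of it, such as $\mathcal T_{BLT}$, may remain well calibrated for larger $M$. We do not treat estimated filters, and we have not tried to minimize the number of moments.

## 5. Proofs

Constants $C$ may depend on $k$, $\psi$, $L$, the law of $\epsilon_0$, and fixed orders and degrees. They never depend on $T$ or $M$, and "bounded" is meant in the same sense. We write $\|U\|_p=(E|U|^p)^{1/p}$, and $E_t$ for integration over the variables at time $t$ alone.

### 5.1. Proof of Proposition 1

Since $2M<T$, a translate of $\{0,h_1,\dots,h_k\}$ modulo $T$ has exactly one gap longer than $M$. It therefore determines both the set and the translation. Two variables $Y_{h,t}$ are uncorrelated unless they involve the same time points. This gives $\operatorname{Cov}(F)=V$, and clearly $EF=0$.

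Put $d_\epsilon(\lambda)=\sum_{t=1}^T\epsilon_te^{-\iota\lambda t}$ and $\tilde d(\lambda)=d(\lambda)/\psi(e^{-\iota\lambda})$. From
$$
d(\lambda)=\sum_j\psi_je^{-\iota\lambda j}\sum_{u=1-j}^{T-j}\epsilon_ue^{-\iota\lambda u}
$$
we get $\tilde d(\lambda)=d_\epsilon(\lambda)+\sum_u\rho_u(\lambda)\epsilon_u$ with $\sum_u|\rho_u(\lambda)|\le C$. Hence the joint cumulant of any $m$ of the variables $\tilde d$ and $d_\epsilon$, at Fourier frequencies $\lambda_1,\dots,\lambda_m$, is
$$
T\operatorname{Cum}_m(\epsilon_0)\,\mathbf 1\{\lambda_1+\dots+\lambda_m=0\}+O(1),\tag{5.1}
$$
uniformly in the frequencies.

The Wick product ${:}U_1\cdots U_n{:}$ is the coefficient of $z_1\cdots z_n$ in the formal series $e^{\sum z_jU_j}/Ee^{\sum z_jU_j}$. It is multilinear. The expectation of a product of ordinary and Wick products is given by the moment–cumulant formula, restricted to partitions with no block inside a Wick product (Giraitis and Surgailis, 1986). In all cases $Y_{h,t}={:}\epsilon_t\epsilon_{t+h_1}\cdots\epsilon_{t+h_k}{:}$. Writing $h'\lambda=\sum_{j\le k}h_j\lambda_j$ and using Fourier inversion,
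$$
S_h=T^{1/2-n}\sum_{\lambda\in\Lambda}e^{\iota h'\lambda}\Phi(\lambda)\prod_{j=1}^n\tilde d(\lambda_j),\qquad F_h=T^{1/2-n}\sum_{\lambda\in\Lambda}e^{\iota h'\lambda}\,{:}\prod_{j=1}^nd_\epsilon(\lambda_j){:}\,.
$$

If $\Phi(\lambda)=1$, then $E\prod_j\tilde d(\lambda_j)=T\operatorname{Cum}_n(\epsilon_0)+O(1)$ by (5.1). Also $\sum_\Lambda e^{\iota h'\lambda}=0$, and $\Phi$ vanishes at only $O(T^{n-2})$ points. Thus $ES_h=O(T^{-1/2})$.

Each of $\operatorname{Var}S_h$, $\operatorname{Cov}(S_h,F_h)$ and $\operatorname{Var}F_h$ is $T^{1-2n}$ times a sum over two rows $\lambda,\bar\lambda\in\Lambda$ and over partitions of their $2n$ entries. In each partition some block meets both rows. Insert (5.1) for every block and expand the product. Call a block *main* if it contributes the first term of (5.1).

In a nonzero term, every main block meets both rows. Indeed, a Wick row contains no block, and a block inside the other kind of row is a proper subset, whose sum is nonzero because of $\Phi$. Consider a term with $j$ main blocks.

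* Suppose that they leave part of a row uncovered. Given the other row, this row has prescribed sums on $j+1$ disjoint nonempty sets. The contribution is at most $CT^{1-2n}\,T^j\,T^{n-1}\,T^{n-j-1}=C/T$.
* Suppose that they cover both rows. Removing a factor $\Phi$ then changes the contribution by at most $CT^{1-2n}\,T^j\,T^{n-2}\,T^{n-j}=C/T$.

Without the factors $\Phi$, the terms of the second kind are the same in all three quantities. Hence $\operatorname{Var}(S_h-F_h)\le C/T$. ∎

### 5.2. Proof of Proposition 2

From now on we multiply $S$, $F$ and $(Y_{h,t})_h$ by $V^{-1/2}$ and keep the same names. Thus
$$
\operatorname{Cov}(F)=I,\qquad \|S-F\|_2\le C\sqrt\eta.\tag{5.2}
$$
Call $A_h=\{0,h_1,\dots,h_k\}$ the *shape* of $h$. At most two lags share a shape. The variable $Y_{h,t}$ is a polynomial with bounded coefficients in the $\epsilon_x$ with $x\in t+A_h$, and
$$
E_xY_{h,t}=0\quad\text{for every }x\in t+A_h.\tag{5.3}
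$$

A *placement* of $j$ shapes is a tuple $(A_1,\dots,A_j)$ of translates of them, taken modulo a common translation, with two properties: the intersection graph is connected, and every point of the union lies in at least two sets. By independence and (5.3),
$$
\kappa_j(h^1,\dots,h^j)=T^{1-j/2}\sum_{\text{placements}}\operatorname{Cum}(Y_{h^1,t_1},\dots,Y_{h^j,t_j}),\tag{5.4}
$$
where $A_i=t_i+A_{h^i}$. For $T>2jM$, placements may be taken in $\mathbb Z$.

A tuple of shapes has boundedly many placements, and the cumulants in (5.4) are bounded. Altogether there are $O(M^{p-1})$ placements with $p$ points, and $p\le\lfloor jn/2\rfloor$. Hence
$$
|\kappa_j|^2\le CT^{2-j}M^{\lfloor jn/2\rfloor-1}.\tag{5.5}
$$
Call a placement *maximal* if $p=\lfloor jn/2\rfloor$. Counting incidences gives the following complete list for $j=3$ and $j=4$.

1. For $j=3$ and $n$ even, every two sets share $n/2$ points. The cumulant is 1.
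2. For $j=3$, $n$ odd and three sets of size $n$, one point is common to all, and every two sets share $k/2$ further points. The cumulant is $\mu_3$.
3. For $j=3$ and $\mathcal H_M^*$, there is also the system $\{x,a,b\},\{y,a,b\},\{x,y\}$. The two lags with the shape of $\{x,y\}$ give the cumulant vector $V_2^{-1/2}(\mu_3,\mu_3)'$.
4. For $j=4$, all sets have size $n$ and each point lies in exactly two. Then $|A_1\cap A_2|=|A_3\cap A_4|$, and likewise for the other two pairings. By connectedness, at least two of these three values are positive. So the sets are distinct, any three of them are connected, and the cumulant is 1.

Each kind occurs in order $M^{p-1}$ ways, because the points may be chosen freely in $\{0,\dots,M\}$. For the last kind, take the three intersection sizes $n-1$, $1$ and $0$.

*Part (a).* A maximal placement of $r$ sets has $\nu+1$ points. The other placements affect only $O(M^{\nu-1})$ entries of $\kappa_r$.

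Define the *type* of a placement by listing its points from left to right and recording which sets contain each. The type and the shapes determine the placement. The tuples of shapes that admit a given maximal type are the integer points of a cone of dimension $\nu$, defined by homogeneous linear equations and inequalities with integer coefficients.

Square (5.4) and sum over the lags. Apart from an error $O(M^{\nu-1})$, this expresses $T^{r-2}|\kappa_r|^2$ as a fixed linear combination, over pairs of types, of lattice point counts. Each count is over the $M$-fold dilate of a bounded convex set in a rational subspace of dimension at most $\nu$. It therefore equals a constant times $M^\nu$, plus $O(M^{\nu-1})$.

Finally, the maximal placements of $r$ sets of size $n$ all have the same nonzero cumulant, and their number has order $M^\nu$. Thus $c>0$.

*Part (b).* If $r=3$, then $\nu\ge k+1$, and (5.5) gives $|\kappa_4|^2\le C\eta M^{k+1}/T\le C\eta$. In every case $M^{2k+1}/T^2$ is bounded and $n/2\le k$. So for $j\ge5$,
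$$
|\kappa_j|^2\le C\,\frac{M^{2k+1}}{T^2}\Big(\frac{M^{n/2}}T\Big)^{j-4}\le C\eta .
$$
It remains to consider $j=3$ when $r=4$. Then $n$ is odd and $\mu_3=0$. A placement of three sets of size $n$ has a point in all three, so its cumulant vanishes. For $\mathcal H_M$ this gives $\kappa_3=0$. For $\mathcal H_M^*$, all placements with four points have cumulant zero, so $|\kappa_3|^2\le CM^2/T=C\eta$.

*Part (c).* The part of $\kappa_r$ coming from nonmaximal placements has squared Euclidean norm $O(T^{2-r}M^{\nu-1})=O(T^{-\beta})$. For the rest we use the Schur test: the squared operator norm is at most the largest absolute row sum times the largest absolute column sum.

Fixing one shape leaves $O(M^{\nu-1})$ maximal placements. Fixing $r-1$ shapes leaves $O(1)$, because any $r-1$ of the sets are connected and cover all the points.

When $r=4$, fixing two shapes leaves $O(M^{n-1})$ placements. Indeed, if the two sets meet, they have boundedly many relative positions and cover at least $n+1$ points. If they are disjoint, they cover all the points and have $O(M)$ relative positions. Since $2(n-1)=\nu-1$ here, the squared operator norm is $O(T^{2-r}M^{\nu-1})$ in every case. ∎

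### 5.3. Proof of Theorem 1

Until the last paragraph, assume $M\le LT^\beta$. Lemmas 1 and 2 use only Assumption 1.

Let $Z\sim\mathcal N(0,I_D)$ be independent of the data, and put
$$
P_\tau v(x)=Ev\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z\big),\qquad F^\tau=e^{-\tau}F+\sqrt{1-e^{-2\tau}}Z.
$$
Throughout, $\varphi$ is a smooth compactly supported function with $|\varphi|\le1$. The supremum of $|E\varphi(U)-E\varphi(U')|$ over such functions is $2d_{TV}(U,U')$. If $u(x)=E\varphi(x+\sigma Z)$, Gaussian integration by parts gives, for every tensor $b$ of order $j$,
$$
\langle b,\nabla^ju(x)\rangle=\sigma^{-j}E\big[\varphi(x+\sigma Z)\langle b,{:}Z^{\otimes j}{:}\rangle\big],\qquad |\nabla^ju|\le\sqrt{j!}\,\sigma^{-j}.\tag{5.6}
$$
Fix an integer $R>4$ such that $T\eta^{R/2}\le C\sqrt\eta$. Let $\Delta_t=F-F|_{\epsilon_t=0}$, so that $\|\Delta_t\|_2\le C\sqrt\eta$.

**Lemma 1.** *For smooth $v$ with bounded derivatives of all orders,*
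$$
E[F\cdot\nabla v(F)]=\sum_{j=2}^{R-1}\frac{\langle\kappa_j,E\nabla^jv(F)\rangle}{(j-1)!}+\mathcal E(v).\tag{5.7}
$$
*The remainder is a sum of $O(T)$ terms. Each is an average over $\vartheta\in[0,1]$ of $E\langle U,\nabla^Rv(F-\vartheta\Delta_t)\rangle$, where $U$ is a tensor of polynomials of bounded degree in the innovations, does not depend on $v$, and satisfies $\|U\|_2\le C\eta^{R/2}$.*

*Proof.* Call a random tensor of order $j$ *local* if each entry has the form $T^{-j/2}\sum_{t=1}^TQ_t$. Here $Q_t$ is a polynomial of bounded degree and coefficients in the $\epsilon_x$ with $x\in t+N$, and $N$ is a set of bounded size that may depend on the entry. The vector $F$ is local of order 1.

Let $U$ be local of order $j<R$. Write $U-EU=\sum_tU_t$ as a sum of martingale differences with respect to $\epsilon_1,\dots,\epsilon_T$. Each entry of $U_t$ is $T^{-j/2}$ times a polynomial of the above kind in the variables indexed by $t+N-N$. The same holds for $\Delta_t$, with $j=1$. Consequently $\sum_tU_t\otimes\Delta_t^{\otimes i}$ is local of order $j+i$, and
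$$
\|U_t\otimes\Delta_t^{\otimes i}\|_2\le C\eta^{(j+i)/2}.
$$
Since $E_tU_t=0$ and $F-\Delta_t$ does not involve $\epsilon_t$,
$$
E\langle U,\nabla^jv(F)\rangle=\langle EU,E\nabla^jv(F)\rangle+\sum_tE\big\langle U_t,\nabla^jv(F)-\nabla^jv(F-\Delta_t)\big\rangle .
$$
Expand the last difference about $F$ by Taylor's formula, with an integral remainder involving $\nabla^Rv$. The remainders have the stated form. The other terms are multiples of
$$
E\Big\langle\sum_tU_t\otimes\Delta_t^{\otimes i},\nabla^{j+i}v(F)\Big\rangle,\qquad 1\le i<R-j,
$$
and the same step applies to them.

Starting from $U=F$, the procedure stops after boundedly many steps. It gives (5.7) with some deterministic symmetric tensors $b_j$ in place of $\kappa_j/(j-1)!$. To identify them, take $v(x)=e^{\iota y\cdot x}$ and divide by $Ee^{\iota y\cdot F}$. As $y\to0$,
$$
y\cdot\nabla_y\log Ee^{\iota y\cdot F}=\sum_{j=2}^{R-1}\langle b_j,(\iota y)^{\otimes j}\rangle+O(|y|^R).
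$$
Comparing Taylor coefficients gives $b_j=\kappa_j/(j-1)!$. ∎

The semigroup $P_\tau$ has generator $\operatorname{tr}\nabla^2-x\cdot\nabla$, and $\kappa_2=I$. So Lemma 1 yields
$$
\frac d{d\tau}EP_\tau v(F)=-\sum_{j=3}^{R-1}\frac{\langle\kappa_j,E\nabla^jP_\tau v(F)\rangle}{(j-1)!}-\mathcal E(P_\tau v).\tag{5.8}
$$

**Lemma 2.** *If $s_T\to s<\infty$, then $d_{TV}(F^{\tau_0},Z)\to\operatorname{erf}(e^{-r\tau_0}s/\sqrt8)$ for each fixed $\tau_0>0$.*

*Proof.* Put $b=\kappa_r/r!$, $\mathcal D=\langle b,\nabla^r\rangle$ and $\Pi_j=\langle b^{\otimes j},{:}Z^{\otimes rj}{:}\rangle$. By Proposition 2(a), $r!|b|^2\to s^2$.

We first find the limit of the $\Pi_j$, using contractions as in Nualart and Peccati (2005). Wick's formula writes $\Pi_1\Pi_j$ as a sum over partial pairings of the indices of the two factors. The empty pairing gives $\Pi_{j+1}$. The pairings that match all $r$ indices of $\Pi_1$ with a single copy of $b$ give $j\,r!|b|^2\Pi_{j-1}$ in total.

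Every other pairing joins two copies of $b$ along $i$ indices, with $1\le i<r$. This contraction has norm at most $|b|$ times an operator norm of $b$, which tends to zero by Proposition 2(c). Hence, in $L^2$,
$$
\Pi_{j+1}=\Pi_1\Pi_j-js^2\Pi_{j-1}+o(1).
$$
All $L^p$ norms are equivalent on Gaussian polynomials of bounded degree. By induction, $\Pi_j-H_j(\Pi_1)\to0$ in every $L^p$, where $H_j$ is the monic Hermite polynomial for variance $s^2$. As $E\Pi_j=0$ for $j\ge1$, it follows that $\Pi_1$ converges in law, with all moments, to $\xi\sim\mathcal N(0,s^2)$. In particular $\|\Pi_j\|_2\to s^j\sqrt{j!}$.

Now set $a_j(\tau)=EP_\tau\mathcal D^j\varphi(F)$. Then $a_j(\infty)=E[\varphi(Z)\Pi_j]$. For $\tau\ge\tau_0$, (5.6) gives
$$
|a_j(\tau)|\le K^j\|\Pi_j\|_2,\qquad |\nabla^iP_\tau\mathcal D^j\varphi|\le C_{i,j,\tau_0}\,e^{-i\tau},
$$
where $K=(1-e^{-2\tau_0})^{-r/2}$. Apply (5.8) to $v=\mathcal D^j\varphi$, and use Proposition 2(b) and the identity $\mathcal DP_\tau=e^{-r\tau}P_\tau\mathcal D$. Uniformly in $\varphi$ and $\tau\ge\tau_0$,
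$$
a_j'(\tau)=-re^{-r\tau}a_{j+1}(\tau)+o(1)\,e^{-\tau}.
$$
Integrate this relation $J$ times in the variable $e^{-r\tau}$. With $x=e^{-r\tau_0}$,
$$
\Big|E\varphi(F^{\tau_0})-E\varphi(Z)-E\Big[\varphi(Z)\sum_{j=1}^{J-1}\frac{x^j\Pi_j}{j!}\Big]\Big|\le\frac{(Ks)^J}{\sqrt{J!}}+o(1).
$$
Take the supremum over $\varphi$, let $T\to\infty$, and then let $J\to\infty$. The series $\sum_{j\ge0}x^jH_j(\xi)/j!$ converges in $L^2$ to $e^{x\xi-x^2s^2/2}$. Therefore
$$
d_{TV}(F^{\tau_0},Z)\to\tfrac12E\big|e^{x\xi-x^2s^2/2}-1\big|=\operatorname{erf}(xs/\sqrt8).\qquad∎
$$

We now use Assumption 2 to remove the noise. Enlarge the probability space so that the pairs $(\epsilon_t,\chi_t)$ are i.i.d., with $\chi_t\in\{0,1\}$ and $P(\chi_t=1)>0$, and with $\epsilon_t$ uniform on an interval $(x_0-\ell,x_0+\ell)$ given $\chi_t=1$. Write $\partial_t=\partial/\partial\epsilon_t$, and define
$$
\theta_t=\chi_t(\epsilon_t-x_0),\qquad\omega_t=\tfrac12\chi_t\{\ell^2-(\epsilon_t-x_0)^2\},\qquad\delta(u)=\sum_{t=1}^T(\theta_tu_t-\omega_t\partial_tu_t).
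$$
The variables $\theta_t$ and $\omega_t$ are bounded, and $\omega_t\ge0$. Integration by parts on the interval gives $E_t[\omega_t\partial_tf]=E_t[\theta_tf]$. Hence, for locally Lipschitz $f$ and $u_t$ with integrable terms,
$$
E\sum_{t=1}^T\omega_tu_t\,\partial_tf=E[f\,\delta(u)].\tag{5.9}
$$
Below, a *polynomial* is a polynomial of bounded degree in the $\epsilon_t$ and $\chi_t$, $t\in\mathbb Z$, with absolutely summable coefficients. It may be tensor-valued. The vector $S$ is a polynomial in this sense.

**Lemma 3.** *For polynomials $U$ and $u_1,\dots,u_T$:*

*(a) $\|U\|_p\le C_p\|U\|_2$ for each $p\ge2$.*

*(b) $\sum_t\|\partial_tU\|_2^2\le C\|U\|_2^2$ if $U$ involves only the $\epsilon_t$.*

*(c) $\|\delta(u)\|_2^2\le C\sum_tE\,\omega_t|u_t|^2$.*

*Proof.* By Minkowski's inequality and approximation, it suffices to treat scalar polynomials in finitely many variables.

For (a), the martingale difference of $U$ at time $t$ is $\sum_jp_j(\epsilon_t,\chi_t)U_{t,j}$. Here the $p_j$ form a fixed finite orthonormal system of centered polynomials, and the $U_{t,j}$ are polynomials of lower degree in the earlier variables. Burkholder's inequality gives $\|U-EU\|_p^2\le C\sum_{t,j}\|U_{t,j}\|_p^2$. Since $\sum_{t,j}\|U_{t,j}\|_2^2=\operatorname{Var}U$, induction on the degree proves (a).

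The polynomials at a single time form a finite-dimensional space. On that space,
$$
E\,p'(\epsilon_t)^2\le C\operatorname{Var}p(\epsilon_t),\qquad E(\theta_tq-\omega_t\partial_tq)^2\le C\,E\,\omega_tq^2,
$$
because in each case the quadratic form on the left vanishes whenever the one on the right does.

Next, the Hoeffding decomposition of a polynomial involves only sets of time points of bounded size. This gives $\sum_t\|U-E_tU\|_2^2\le C\|U\|_2^2$. It also gives $\|\sum_tQ_t\|_2^2\le C\sum_t\|Q_t\|_2^2$ for polynomials with $E_tQ_t=0$, since every Hoeffding component of $Q_t$ then involves $t$. Combining these with the one-time bounds, applied conditionally, proves (b) and (c). ∎

For a polynomial vector $W$, let $\Gamma(W)=\sum_{t=1}^T\omega_t\,\partial_tW(\partial_tW)'$, and put $\Gamma_0=E\Gamma(F)$. By (5.3), $\Gamma_0$ is block diagonal. Its entries for distinct positive lags equal $nE\omega_1>0$. For $\mathcal H_M^*$ it also has one repeated $2\times2$ block. That block is positive definite, because a nonzero combination of the two polynomials involved has a nonzero gradient on the square $(x_0-\ell,x_0+\ell)^2$. Thus $C^{-1}I\le\Gamma_0\le CI$.

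**Lemma 4.** *Let $W=F+G$, where $G$ is a polynomial in the $\epsilon_t$ with $\|G\|_2\le C\sqrt\eta$. For every even $m$,*
$$
E\|\Gamma(W)-\Gamma_0\|_{op}^m\le C_mT\eta^{m/2}.\tag{5.10}
$$
*In particular, every moment of $\|\Gamma(W)\|_{op}$ is bounded.*

*Proof.* First let $G=0$. We use the trace method, in the spirit of norm bounds for graph matrices (Ahn, Medarametla and Potechin, 2016).

The $(h,\bar h)$ entry of $\Gamma(F)-\Gamma_0$ is $T^{-1}\sum\Xi$. The sum runs over intersecting translates $A=t+A_h$ and $\bar A=\bar t+A_{\bar h}$, and $\Xi$ is the centered version of
$$
\sum_{u\in A\cap\bar A}\omega_u\,\partial_uY_{h,t}\,\partial_uY_{\bar h,\bar t}.
$$
By (5.3), $E_x\Xi=0$ for every $x$ in the symmetric difference $A\triangle\bar A$. It follows that $E\operatorname{tr}(\Gamma(F)-\Gamma_0)^m$ is at most $CT^{-m}$ times the number of sequences $(A_i,\bar A_i)_{i\le m}$ with the following properties, where $B_i=A_i\cup\bar A_i$:

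* $A_i$ meets $\bar A_i$, and $A_{i+1}$ is a translate of $\bar A_i$ for $i<m$.
* Each $B_i$ meets some other $B_j$.
* Each point of $A_i\triangle\bar A_i$ lies in some other $B_j$.

Divide the sequences into boundedly many classes. For each $i$, record whether $B_i$ meets an earlier $B_j$, whether it meets a later one, and any proper inclusion between $A_i$ and $\bar A_i$.

Count a class forwards, starting from $O(M^k)$ choices for the shape of $A_1$. At step $i$, the earlier sets and the shape of $A_i$ are known. The number of choices of $(A_i,\bar A_i)$ obeys three bounds.

1. It is always at most $CTM^{|\bar A_i\setminus A_i|}\le CTM^k$.
2. If $B_i$ meets an earlier set, it is at most $CM^k$. When $A_i$ contains an earlier point, it has $O(1)$ positions and at most $k$ points remain to be chosen. Otherwise $\bar A_i\setminus A_i$ contains an earlier point, so $A_i$ has $O(M)$ positions and at most $k-1$ points remain.
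3. If $B_i$ meets no later set, then $B_i$ meets an earlier one and all of $A_i\triangle\bar A_i$ consists of earlier points. The number of choices is $O(1)$, except that it is $O(M)$ when $A_i\subsetneq\bar A_i$.

Counting backwards gives the same bounds, with earlier and later exchanged and with $A_i$ and $\bar A_i$ exchanged.

Multiply the forward and backward bounds at step $i$. If $B_i$ meets both earlier and later sets, the product is at most $CM^{2k}\le CTM^k$. If it meets no later set, the product is at most $C\cdot TM^k$, or $CM\cdot T$ in the exceptional case. The remaining case is symmetric.

The size of the class is at most the geometric mean of its two counts, and hence at most $CM^k(TM^k)^{m/2}$. Therefore
$$
E\operatorname{tr}(\Gamma(F)-\Gamma_0)^m\le CM^k\eta^{m/2},
$$
which proves (5.10) for $G=0$. The right side of (5.10) is bounded for large $m$, so all moments of $\|\Gamma(F)\|_{op}$ are bounded.

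For general $G$, put $\Upsilon^2=\sum_t\omega_t|\partial_tG|^2$. Then
$$
\|\Gamma(W)-\Gamma(F)\|_{op}\le2\|\Gamma(F)\|_{op}^{1/2}\Upsilon+\Upsilon^2,
$$
and $\|\Upsilon\|_p\le C_p\sqrt\eta$ by Lemma 3(a) and (b). Hölder's inequality completes the proof. ∎

**Lemma 5.** *Let $W$ be as in Lemma 4.*

*(a) Suppose that $|\nabla^iv|\le\sqrt{i!}\,T^{4i}$ for all $i\ge0$. For every polynomial tensor $U$ of fixed order $j$,*
$$
|E\langle U,\nabla^jv(W)\rangle|\le C\|U\|_2 .
$$

*(b) If $w(x)=E\varphi(x+T^{-4}Z)$, then $|E\varphi(W)-Ew(W)|\le C/T$.*

*Proof.* (a) We use induction on $j$, the case $j=0$ being trivial. Write $\Gamma=\Gamma(W)$ and put
$$
N=I-\Gamma\Gamma_0^{-1},\qquad Q=\Gamma_0^{-1}(I+N+\dots+N^{J-1}).
$$
Then $I=\Gamma Q+N^J$. Let these matrices act on the first index of $U$. By (5.10),
$$
|E\langle N^JU,\nabla^jv(W)\rangle|\le CT^{4j}(T\eta^J)^{1/2}\|U\|_2 .
$$
This is at most $C\|U\|_2$ for a sufficiently large fixed $J$.

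Now let $u_t=(\partial_tW)'QU$, which is a polynomial tensor of order $j-1$. The chain rule and (5.9) give
$$
E\langle\Gamma QU,\nabla^jv(W)\rangle=E\langle\delta(u),\nabla^{j-1}v(W)\rangle .
$$
By Lemmas 3 and 4 and Hölder's inequality,
$$
\|\delta(u)\|_2^2\le C\,E\big[\|\Gamma\|_{op}\|Q\|_{op}^2|U|^2\big]\le C\|U\|_2^2 .
$$
Since $\delta(u)$ is a polynomial, the induction hypothesis applies.

(b) Choose a constant $\alpha>0$ with $\Gamma_0\ge4\alpha I$. Let $\zeta$ be the function of $\|\Gamma-\Gamma_0\|_{op}$ that equals 1 on $[0,\alpha]$, equals 0 on $[2\alpha,\infty)$, and is linear in between. Then $\Theta=\zeta\Gamma^{-1}$, taken to be zero where $\zeta=0$, is a bounded Lipschitz function of $\Gamma$ in operator norm. Also $E(1-\zeta)\le C/T$ by (5.10).

For fixed $x,y\in\mathbb R^D$, apply (5.9) with $u_t=(\partial_tW)'\Theta y$. This gives
$$
E[\zeta\,y\cdot\nabla\varphi(W+x)]=E[\varphi(W+x)\,\delta(u)].
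$$
A crude bound on $\delta(u)$ suffices. Let
$$
\Omega^2=1+\sum_t|\partial_tW|^2+\sum_{t,t'}|\partial_t\partial_{t'}W|^2 .
$$
Lemma 3 gives $\|\Omega\|_3\le C\sqrt T$. Moreover $\|\partial_t\Gamma\|_{op}\le C\Omega^2$, so $|u_t|+|\partial_tu_t|\le C\Omega^3|y|$. Hence $E|\delta(u)|\le CT^{5/2}|y|$. Integrating over $x$ along the segment from $0$ to $y$,
$$
\big|E\,\zeta\{\varphi(W+y)-\varphi(W)\}\big|\le CT^{5/2}|y|.
$$
Averaging over $y=T^{-4}Z$, for which $E|y|\le CT^{-7/2}$, proves (b). ∎

*Completion of the proof.* Let $w$ be as in Lemma 5(b). By (5.6), $w$ and every $P_\tau w$ satisfy the hypothesis of Lemma 5(a). Put $G=S-F$. By (5.2) and Lemma 5,
$$
|E\varphi(S)-Ew(F)|\le\frac CT+\int_0^1|E\langle G,\nabla w(F+\vartheta G)\rangle|\,d\vartheta\le C\sqrt\eta.\tag{5.11}
$$
Next take $v=w$ in (5.8). For $\tau\le1$, use Lemma 5(a), with $W=F$ for the cumulant terms and $W=F-\vartheta\Delta_t$ for the remainder. For $\tau\ge1$, use (5.6). Together with Proposition 2, this gives
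$$
\Big|\frac d{d\tau}EP_\tau w(F)\Big|\le C(s_T+\sqrt\eta)\,e^{-\tau}.\tag{5.12}
$$
Finally, the gradient bound in (5.6) gives, for $0<\tau\le\infty$,
$$
|P_\tau w-P_\tau\varphi|\le CT^{-7/2}(1-e^{-2\tau})^{-1/2}.\tag{5.13}
$$

Integrate (5.12) over $(0,\infty)$ and use (5.11) and (5.13). This proves (3.2) for $M\le T^\beta$ and large $T$. In the other cases $s_T+\sqrt\eta$ is bounded away from zero, and (3.2) is trivial.

To prove (3.1), it is enough to consider subsequences along which $s_T\to s\in[0,\infty]$. If $s<\infty$, then $M=O(T^\beta)$. Integrating (5.12) over $(0,\tau_0)$, and using (5.11) and (5.13), gives
$$
\limsup_{T\to\infty}d_{TV}(S,F^{\tau_0})\le C\tau_0,
$$
with $C$ free of $\tau_0$. Apply Lemma 2 and let $\tau_0\downarrow0$ to obtain $d_{TV}(S,Z)\to\operatorname{erf}(s/\sqrt8)$.

If $s=\infty$, then for every $L$ the vector $S$ eventually contains the subvector with maximal lag $\lfloor LT^\beta\rfloor$. Passing to a subvector cannot increase total variation distance. Hence $\liminf d_{TV}(S,Z)\ge\operatorname{erf}(\sqrt{cL^\nu/8})$, and we let $L\to\infty$. ∎

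### 5.4. Proof of Corollary 1

Suppose first that $s_T\to s<\infty$. In the standardized notation, (5.2) and (5.6) give
$$
d_{TV}(S+\sigma Z,F+\sigma Z)\le\|S-F\|_2/\sigma\to0.
$$
Also $(F+\sigma Z)/\sqrt{1+\sigma^2}=F^{\tau_0}$ when $e^{-\tau_0}=(1+\sigma^2)^{-1/2}$, so Lemma 2 applies. The case $s_T\to\infty$ follows by taking subvectors as above, and the general case by passing to subsequences. Assumption 2 has not been used. ∎

### 5.5. Proof of Theorem 2

The statements about rejection regions follow from Theorem 1 and the definition of total variation. It remains to compute $c$.

The maximal placements for $r=3$ are items 2 and 3 of the list in Section 5.2. For $r=4$ there are two kinds. Intersection sizes $2,1,0$ give the system (2.2). Intersection sizes $1,1,1$ give the *Pasch configuration*, in which every two triples share exactly one point.

We first show that the shapes almost always determine the placement. Call a placement *generic* if its points $p_i$ satisfy no nontrivial integer relation $\sum m_ip_i=0$ with $\sum m_i=0$ and $\sum|m_i|\le6$. Only $O(M^{\nu-1})$ maximal placements are not generic.

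In a generic placement, two triples have a common nonzero difference exactly when they share its two endpoints. So the shapes reveal which triples share two points, and determine their relative position. This determines the placement when $r=3$. It also determines (2.2), where the two couples of triples must have the same symmetric difference $\{x,y\}$.

In a generic Pasch configuration, suppose that nonzero differences taken from $A_i$, $A_j$ and $A_l$ sum to zero. By genericity they are the sides of a triangle, whose vertices must be the three pairwise intersections. The shapes therefore identify the two points of $A_i$ that lie in $A_j\cup A_l$. Varying $l$ identifies the point $A_i\cap A_j$, and so determines the placement.

Thus a tuple of shapes has at most one generic maximal placement. By (5.4), $cM^\nu$ is asymptotically the number of unordered maximal placements, each weighted by its squared cumulant.

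*The case $\mu_3\ne0$.* In both kinds of placement, every two of the four points lie in a common set. Up to translation there are $\binom M3\sim M^3/6$ four-point sets of diameter at most $M$. Each carries four placements of the kind in item 2, with weight $\mu_3^2$. Each also carries six of the kind in item 3, with weight
$$
\big|V_2^{-1/2}(\mu_3,\mu_3)'\big|^2=\frac{2\mu_3^2}{\mu_4+\mu_3^2-1}.
$$
This gives the stated constant.

*The case $\mu_3=0$.* All weights equal 1. After scaling by $M$, we need the volume of labelled six-point configurations, modulo translation, in which every triple has diameter at most 1. We then divide by the number of permutations of the points that preserve the system of triples.

The Pasch configuration has 24 such permutations. Its points fall into three pairs that share no triple, and any other two points share one. The configurations of total diameter at most 1 have volume 6. If the diameter is $u\in(1,2]$, the extreme points must form one of the three pairs, in either order, and the other four points range over an interval of length $2-u$. The contribution is
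$$
\frac1{24}\Big(6+6\int_1^2(2-u)^4\,du\Big)=\frac3{10}.
$$

The system (2.2) has 16 such permutations. Given $x$ and $y$, the other four points lie in an interval of length $u=2-|x-y|$. The pairs $(a,a')$ in this interval with $|a-a'|\le1$ have area $u^2$ for $u\le1$, and $2u-1$ for $1\le u\le2$. The same holds for $(b,b')$. Allowing for both signs of $x-y$, the contribution is
$$
\frac2{16}\Big(\int_0^1u^4\,du+\int_1^2(2u-1)^2\,du\Big)=\frac{17}{30}.
$$
Hence $c=3/10+17/30=13/15$. ∎
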